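\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\dist{\mathop{\rm dist}}

\begin{document}
\title{Hidden Diffusion with Turning Points:\\
When State Noise Helps and When It Hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion on the circle with noise intensity $\psi=\eps^\delta$ is observed
through a smooth nonlinear function in white noise of intensity $\eps\to0$. For
every $0\le\delta<1$ we find the limit of the likelihood ratio and study the
MLE and Bayes estimators. To first order, all the information is collected at
the critical points of the observation function. The optimal rate is
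$\eps^{3/4}\psi^{1/4}$ for $\delta\ge1/5$ and $\eps^{5/6}\psi^{-1/6}$ for
$\delta\le1/5$. Thus $\psi=\eps^{1/5}$ is the worst noise level, and above it
more noise gives smaller errors, although the amplitude of the signal is fixed.
The limit law of the estimators is normal for $\delta>1/5$, of Student type for
$0<\delta<1/5$, and a normal mixture over local times for $\delta=0$.
Asymptotic efficiency is established in the first two cases. The proofs use a
displacement of the hidden path and a coupling of two draws from its
conditional law, and need no approximation of the nonlinear filter.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 60G35, 60J55.

\noindent{\sl Key words: partially observed nonlinear system, small noise,
critical points, local time, local asymptotic mixed normality.}

\section{Introduction}

Our subject is the partially observed nonlinear system
\begin{align}
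\dd X_t&=h(\vt,Y_t)\,\dd t+\eps\,\dd W_t,& X_0&=0,& 0&\le t\le T,\label{obs}\\
\dd Y_t&=a(\vt,Y_t)\,\dd t+\psi\,\dd V_t,& Y_0&=y_0,& 0&\le t\le T.\label{state}
\end{align}
The Wiener processes $W,V$ are independent, the functions $a,h$ are known and
periodic in $y$, and $\psi=\eps^\delta$. Only $X=(X_t,0\le t\le T)$ is
available, and the parameter $\vt$ lies in a bounded open interval $\Theta$.
One can think of $Y$ as the phase of a noisy oscillator and of $h$ as its
waveform. The simplest example is a sinusoid $\vt\cos(y_0+at+\psi V_t)$ of
unknown amplitude. A Stratonovich noise $\psi b(Y_t)\circ\dd V_t$ with smooth
periodic $b>0$ reduces to \eqref{state} by a change of the state variable.

If ${\bf Q}_\vt$ is the law of $Y$, the likelihood is
\[
L(\vt,X)=\int\exp\Big\{\frac1{\eps^2}\int_0^Th(\vt,y_t)\,\dd X_t
-\frac1{2\eps^2}\int_0^Th(\vt,y_t)^2\dd t\Big\}\,{\bf Q}_\vt(\dd y).
\]
The maximum likelihood estimator (MLE) $\hat\vt_\eps$ is any maximizer on
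$\bar\Theta$ of its continuous version. For a prior density $p$ that is
continuous and positive on $\bar\Theta$, the Bayes estimator (BE) is
\[
\tilde\vt_\eps=\frac{\int_\Theta\vt\,p(\vt)L(\vt,X)\,\dd\vt}
{\int_\Theta p(\vt)L(\vt,X)\,\dd\vt}.
\]

Let us recall what is known when the system is linear, with signal
$f(\vt,t)Y_t$ and state noise $\psi b(\vt,t)\dd V_t$. For $\psi=\eps$ and
$y_0\ne0$ the rate of these estimators is $\eps$ \cite[Ch.~6]{K94}. For
$\psi=1$ and $y_0=0$ it is $\sqrt\eps$ \cite{K19}; the counterpart for discrete
observations is the rate $n^{-1/4}$ of Gloter and Jacod \cite{GJ}. Our starting
point is the paper of Kutoyants \cite{K20}. For $y_0=0$ and $0<\delta<1/3$ he
obtained the rate $\sqrt{\eps/\psi}$ and the information
\begin{equation}\label{Kinfo}
\int_0^T\frac{\dot S(\vt,t)^2}{2S(\vt,t)}\,\dd t,\qquad S=fb,
\end{equation}
provided that the gain $S$ stays away from zero. So the error decreases as the
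state noise grows. He also predicted that the effect is reversed when $\psi$
falls below a threshold.

In that model $Y$ is proportional to $\psi$, so more noise means a stronger
signal. It is natural to ask whether state noise can help when the size of the
signal is fixed, and where it stops helping. The system
\eqref{obs}--\eqref{state} is the basic model of this kind, but the linear
theory does not carry over to it. Its gain is $h'(\vt,Y_t)$, which vanishes at
every peak and trough of the signal. The filter approximations of Picard
\cite{P86} require a gain separated from zero, and those of Fleming and Pardoux
\cite{FP} for non-monotone $h$ apply between the visits to critical points. We
know of no earlier small noise result on the likelihood that covers these
visits.

It turns out that the visits determine everything. If the critical values of $h$
depend on $\vt$, then they carry information of higher order than the rest of
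the trajectory, and the picture is as follows.

\begin{center}
\begin{tabular}{llll}
state noise & rate & limit law of the error & more state noise\\ \hline
$\eps\ll\psi\ll\eps^{1/5}$ & $\eps^{3/4}\psi^{1/4}$ & normal & hurts\\
$\psi=\eps^{1/5}$ & $\eps^{4/5}$ & that of a Pitman estimator (BE) & \\
$\eps^{1/5}\ll\psi\ll1$ & $\eps^{5/6}\psi^{-1/6}$ & Student type & helps\\
$\psi=1$ & $\eps^{5/6}$ & normal mixture over local times &
\end{tabular}
\end{center}

All these rates are faster than $\sqrt{\eps/\psi}$. In the third line the hidden
path has a deterministic limit, and yet the information remains random. The
constants are universal: the model enters only through a few numbers attached
to each critical point.

Several ingredients of the proof have predecessors. Shifts of the hidden path
were used for information bounds by Bobrovsky and Zakai \cite{BZ}. Passing from
a complete likelihood to an observed one by conditioning follows Le Cam and Yang
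\cite{LY88}. The exchange of two paths at a meeting time is the classical device
of Doeblin and of Karlin and McGregor \cite{KM}. Local time is a familiar mixing
variable for directly observed diffusions; see Jacod \cite{J} and, for a recent
likelihood problem, \cite{BHR}.

\section{Main result}

A dot denotes the derivative in $\vt$, and a prime the derivative in the other
variable. The true value is $\vt_0\in\Theta$, and $y_t(\vt)$ is the solution of
\eqref{state} with $\psi=0$.

{\it Conditions ${\cal A}$.}
\begin{description}
\item[${\cal A}_1$.] {\it The functions $a,h$ are of class $C^3$ on
$\bar\Theta\times\mathbb R$ and $2\pi$-periodic in $y$.}
\item[${\cal A}_2$.] {\it For each $\vt\in\bar\Theta$ the critical points
$e_1(\vt),\dots,e_J(\vt)$ of $h(\vt,\cdot)$ on the circle are nondegenerate,
and their values $c_j(\vt)=h(\vt,e_j(\vt))$ satisfy $c_1<\dots<c_J$.}
\item[${\cal A}_3$.] {\it $\psi=\eps^\delta$ with $0\le\delta<1$. If
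$\delta>0$, then $a>0$, and neither $y_0$ nor $y_T(\vt_0)$ is a critical point
of $h(\vt_0,\cdot)$.}
\end{description}

For a critical point $e$ of $h(\vt_0,\cdot)$ put $q(e)=h''(\vt_0,e)$ and
$d(e)=\dot h(\vt_0,e)$. Note that $d(e_j)=\dot c_j(\vt_0)$. If $\delta>0$, let
$\bar e_1<\dots<\bar e_K$ be the critical points in the real interval
$(y_0,y_T(\vt_0))$, and write $q_k=q(\bar e_k)$, $d_k=d(\bar e_k)$,
$a_k=a(\vt_0,\bar e_k)$. Let $\Lambda$ be the continuous occupation density of
$Y$ on the circle:
$\int_0^Tf(Y_t)\dd t=\int_0^{2\pi}f(y)\Lambda(y)\dd y$ for periodic $f$.

We need two constants and a family of processes. Here and below $v,w$ are
independent Wiener processes. For the observations
$\dd x_s=\frac12v_s^2\,\dd s+\dd w_s$ put
\begin{equation}\label{kappa}
{\cal J}(t)=\Ex\big[\Ex(w_t|x_s,s\le t)^2\big],\qquad
\kappa=\lim_{t\to\infty}\sqrt{\frac{\pi}{2t}}\;{\cal J}(t),\qquad
\kappa_0=\frac{2\pi\,\Gamma(3/4)}{\Gamma(1/4)}.
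\end{equation}
For $a>0$, $q\ne0$ let $Z_{a,q}(u)$, $u\in\mathbb R$, be the limit in law, as
$t\to\infty$, of the likelihood ratio of $u$ against $0$ in the model
\begin{equation}\label{crit}
\dd x_s=\Big[u+\frac q2(as+v_{s+t})^2\Big]\dd s+\dd w_s,\qquad -t\le s\le t,
\end{equation}
under $u=0$. The existence of these limits is a part of Theorem \ref{T1}.

The rate and the normalized likelihood ratio are
\[
\varphi=\begin{cases}\eps^{5/6}\psi^{-1/6},&\delta\le1/5,\\
\eps^{3/4}\psi^{1/4},&\delta\ge1/5,\end{cases}\qquad
Z_\eps(u)=\frac{L(\vt_u,X)}{L(\vt_0,X)},\qquad\vt_u=\vt_0+\varphi u .
\]
With independent standard exponential variables ${\cal E}_k$, the information is
\begin{equation}\label{info}
{\rm I}=\begin{cases}
\kappa\sum_{j=1}^Jd(e_j)^2\,|q(e_j)|^{-1/3}\Lambda(e_j),&\delta=0,\\[3pt]
\kappa\sum_{k=1}^Kd_k^2\,|q_k|^{-1/3}a_k^{-1}{\cal E}_k,&0<\delta<1/5,\\[3pt]
\kappa_0\sum_{k=1}^Kd_k^2\,|a_kq_k|^{-1/2},&1/5<\delta<1.
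\end{cases}
\end{equation}
Let $\zeta\sim{\cal N}(0,1)$ be independent of $\Lambda$ and of the
${\cal E}_k$.

\begin{theorem}\label{T1}
The limit $\kappa$ exists and $0<\kappa<\infty$. The limits $Z_{a,q}$ exist.
Under conditions ${\cal A}$ the following holds as $\eps\to0$.

{\rm(i)} If $\delta\ne1/5$, there are $X$-measurable $\Delta_\eps,{\rm I}_\eps$
such that for every $u$
\[
\ln Z_\eps(u)=u\Delta_\eps-\frac{u^2}2{\rm I}_\eps+o_p(1),\qquad
(\Delta_\eps,{\rm I}_\eps)\Longrightarrow(\zeta\sqrt{\rm I},{\rm I}).
\]

{\rm(ii)} If $\delta=1/5$, then $Z_\eps$ converges in law, uniformly on
compacts, to $Z(u)=\prod_{k=1}^KZ_{a_k,q_k}(d_ku)$, where the factors are
independent.
\end{theorem}

For the estimators we ask that the lowest value of the signal identify $\vt$.

{\it Conditions ${\cal B}$.}
\begin{description}
\item[${\cal B}_1$.] {\it $\dot c_1\ne0$ on $\bar\Theta$, and
$\max_{\bar\Theta}c_1<\min_{\bar\Theta}c_2$.}
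\item[${\cal B}_2$.] {\it If $\delta>0$, then for each $\vt\in\bar\Theta$ we
have $y_t(\vt)=e_1(\vt)$ modulo $2\pi$ for some $t\in(0,T)$.}
\end{description}

When ${\rm I}>0$ a.s., statement (i) is local asymptotic mixed normality. It
implies the following bound \cite[Ch.~6]{LY}. For any estimator $\bar\vt_\eps$
and any bounded continuous even loss ${\cal L}\ge0$, nondecreasing on
$[0,\infty)$,
\begin{equation}\label{lam}
\lim_{U\to\infty}\liminf_{\eps\to0}\sup_{|u|\le U}
\Ex_{\vt_u}{\cal L}\big(\varphi^{-1}(\bar\vt_\eps-\vt_u)\big)
\ge\Ex\,{\cal L}\big(\zeta/\sqrt{\rm I}\big).
\end{equation}
We call an estimator asymptotically efficient if the supremum converges to the
right-hand side for every $U$ and every such loss.

\begin{theorem}\label{T2}
Let conditions ${\cal A}$ and ${\cal B}$ hold.

{\rm(i)} If $0<\delta<1$ and $\delta\ne1/5$, then
\begin{equation}\label{limlaw}
\frac{\hat\vt_\eps-\vt_0}{\varphi}\Longrightarrow\frac\zeta{\sqrt{\rm I}},\qquad
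\frac{\tilde\vt_\eps-\vt_0}{\varphi}\Longrightarrow\frac\zeta{\sqrt{\rm I}},
\end{equation}
and the MLE and BE are asymptotically efficient.

{\rm(ii)} If $\delta=0$, then \eqref{limlaw} holds conditionally on the event
$\{\Lambda(e_1)>0\}$ that $Y$ visits $e_1$ before time $T$.

{\rm(iii)} If $\delta=1/5$, then $\varphi^{-1}(\hat\vt_\eps-\vt_0)$ is tight,
$\varphi^{-1}(\tilde\vt_\eps-\vt_0)\Rightarrow\int uZ(u)\dd u/\int Z(u)\dd u$,
and no estimator has error $o_p(\varphi)$ uniformly in
$|\vt-\vt_0|\le\varphi$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
We first write $Z_\eps(u)$ as the conditional expectation of an exponential
martingale that moves only near the critical points (Lemma \ref{L2}). This
expectation can be computed if $Y$ is revealed at a sparse set of times. The
coupling of Lemma \ref{L3} shows that the revealed values add nothing in the
limit. This plan is carried out in Lemmas \ref{L4}--\ref{L5} for $\delta\ge1/5$
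and in Lemmas \ref{L6}--\ref{L8} for $\delta<1/5$. The estimators are then
treated by the method of Ibragimov and Khasminskii \cite{IH}.

The space scale $\ell$ and the time scale $\tau$ near a critical point are
\[
\ell=\max\big\{(\eps\psi)^{1/3},(\eps/\psi)^{1/2}\big\},\qquad
\tau=\frac\eps{\psi\ell}.
\]
Put $n=\ell/\tau\ge1$ and $\nu=\psi\sqrt\tau/\ell\le1$. Then
$\varphi=\eps/\sqrt\ell=\nu\ell^2/\sqrt n$. If $\delta<1/5$, then $\nu=1$,
$n=\psi^2/\ell$ is a negative power of $\eps$, and $\ell\le1/n$. If
$\delta\ge1/5$, then $n=1$ and $\nu=\psi/\sqrt\ell=\eps^{(5\delta-1)/4}$.
The {\it local coordinates} at a critical point $e$ and a time $t$ are
\[
z_s=\frac{Y_{t+\tau s}-e}\ell,\qquad
x_s=\frac{X_{t+\tau s}-X_t-h(e)\tau s}{\eps\sqrt\tau}.
\]
With $\mu(z)=a(e+\ell z)/n$ and
$\lambda(z)=\ell^{-2}[h(e+\ell z)-h(e)]\to qz^2/2$ they satisfy
\begin{equation}\label{local}
\dd z_s=\mu(z_s)\,\dd s+\nu\,\dd v_s,\qquad
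\dd x_s=\nu^{-1}\lambda(z_s)\,\dd s+\dd w_s .
\end{equation}

The argument $\vt$ is omitted when it is the true value, which is $\vt_0$ unless
stated otherwise. Constants $c,C$ do not depend on $\eps$ or $\vt$. We write
$O_*(1)$ for variables all of whose moments are bounded uniformly in $\eps$ and
$\vt$, and ${\cal F}_t$ for the filtration of $V,W$. Put
$\bar X_t=(X_{t+\tau}-X_t)/\tau$. Two auxiliary parameters $N,R$ will appear.
The sign $\approx$ means that the difference tends to zero in probability when
$\eps\to0$, then $N\to\infty$, then $R\to\infty$, upper limits being taken at
each stage.

To identify the limits we also use the {\it parabolic models}
$h=d\vt+qy^2/2$, $a={\rm const}$, on the real line. The statements below that do
not involve ${\cal B}$ hold for them with the same proofs. Integrals over the
circle become integrals over the line, and the terms whose estimates use the
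boundedness of $h'$ vanish identically.

\begin{lemma}\label{L1}
For every $p\ge1$, uniformly in $\vt$, $y_0$, $y$ and $\bar y$,
\begin{equation}\label{occ}
\|\Lambda(y)\|_p\le C_p,\qquad
\|\Lambda(y)-\Lambda(\bar y)\|_p\le C_p\,|y-\bar y|^{1/2}/\psi .
\end{equation}
If $\delta>0$, the variables $\Lambda(e_j)$ converge jointly in law to the sums
of ${\cal E}_k/a_k$ over the $k$ with $\bar e_k=e_j$ modulo $2\pi$.
\end{lemma}

\begin{proof}
Let $\delta>0$ and $a_*=\min a$. The total occupation density at $y$ of the
transient diffusion on the line, started at $y$, is exponential
\cite[Ch.~II]{BS}. Its mean is the Green function
\[
\frac2{\psi^2}\int_y^\infty\exp\Big\{-\frac2{\psi^2}\int_y^ra\Big\}\dd r ,
\]
which is at most $1/a_*$ and tends to $1/a(y)$. For $\delta=0$ the occupation
density on the line up to time $T$ has bounded moments by Tanaka's formula. A
point at distance $r$ from $y_0$ is reached before $T$ with probability at most
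$Ce^{-cr^2}$. Summing over $y+2\pi\mathbb Z$ gives the first bound.

For $y<\bar y\le y+\pi$ let $\Phi'$ be the indicator of
$[y,\bar y]+2\pi\mathbb Z$. Tanaka's formula reads
\[
\frac{\psi^2}2\big[\Lambda(y)-\Lambda(\bar y)\big]=\Phi(Y_T)-\Phi(y_0)
-\int_0^T(\Phi'a)(Y_t)\,\dd t-\psi\int_0^T\Phi'(Y_t)\,\dd V_t .
\]
By the first bound the right side has norm at most
$C(|y-\bar y|+\psi|y-\bar y|^{1/2})$. This gives the second bound for
$|y-\bar y|\le\psi^2$; otherwise it follows from the first.

Finally, for $\delta>0$ the path $Y$ converges uniformly to $y_t$, and for any
stopping time $\sigma$
\begin{equation}\label{back}
\Pb\big(\inf_{t\ge\sigma}Y_t\le Y_\sigma-r\big)\le e^{-2a_*r/\psi^2}.
\end{equation}
Hence, with probability tending to one, all the occupation of $\bar e_k$ takes
place before $T$ and before $Y$ reaches $\bar e_{k+1}$. The strong Markov
property gives the independence of the limits.
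\end{proof}

For $\delta<1/5$ we shall use \eqref{occ} in the form
\begin{equation}\label{occ2}
\Big\|\int m(z)\big[\Lambda(e+\ell z)-\Lambda(e)\big]\dd z\Big\|_p
\le\frac{C_p}{\sqrt n}\int|m(z)|\,(|z|\wedge n)^{1/2}\dd z .
\end{equation}

Away from the critical points a change of $\vt$ can be concealed by moving the
hidden state in the direction $-\dot h/h'$. We regularize this displacement in
space and in time. Put
\[
g(y)=-\frac{\dot h(y)h'(y)}{h'(y)^2+\ell^2},\qquad
\rho(y)=1+\frac1\ell\min_j\dist(y,e_j),
\]
where the distance is taken on the circle. With $Y_s=y_0$ for $s<0$ and
$\theta=\varphi u$, define
\[
\xi_t=\min\Big\{1,\frac{t\rho(y_0)}\tau\Big\}\,
\frac1\tau\int_{t-\tau}^tg(Y_s)\,\dd s,
\]
\[
\alpha_t=\frac{h(\vt_u,Y_t+\theta\xi_t)-h(Y_t)}\eps,\qquad
\beta_t=\frac{a(\vt_u,Y_t+\theta\xi_t)-a(Y_t)-\theta\xi_t'}\psi,
\]
\[
\tilde Z(u)=\exp\Big\{\int_0^T(\alpha_t\dd W_t+\beta_t\dd V_t)
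-\frac12\int_0^T(\alpha_t^2+\beta_t^2)\,\dd t\Big\}.
\]
Let $\omega_t=1+\ell^{-1}{\rm osc}_{[t-\tau,t]}Y$. Let $\rho_t=1$ for
$t\le\tau/\rho(y_0)$, and $\rho_t=\rho(Y_{t-\tau})$ afterwards.

\begin{lemma}\label{L2}
We have $Z_\eps(u)=\Ex(\tilde Z(u)|X)$. For $u$ in a bounded set the variables
$\tilde Z(u)$ are uniformly integrable,
\begin{equation}\label{point}
|\alpha_t|+|\beta_t|\le C|u|\,\ell^{-1/2}\omega_t^4/\rho_t ,
\end{equation}
\begin{equation}\label{tail}
\limsup_{\eps\to0}\Ex\int_0^T\frac{\omega_t^8}{\ell\rho_t^2}\,
\1\{\rho_t+\omega_t>R\ \text{or}\ t\le\tau\}\,\dd t\le\frac CR .
\end{equation}
The parts of $\alpha,\beta$ that are linear in $u$ satisfy \eqref{point}, and
the remainders satisfy it with an extra factor $\nu/\sqrt n$. Moreover, for all
admissible $u_1,u_2$,
\begin{equation}\label{hell}
\Ex\big[Z_\eps(u_1)^{1/2}-Z_\eps(u_2)^{1/2}\big]^2\le C|u_1-u_2|^2 .
\end{equation}
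\end{lemma}

\begin{proof}
For fixed $\eps$ the process $\beta$ is bounded and $\alpha$ is independent of
$W$, so $\Ex\tilde Z(u)=1$. By Girsanov's theorem, under
$\tilde\Pb=\tilde Z(u)\Pb$ the pair $(X,Y+\theta\xi)$ solves
\eqref{obs}--\eqref{state} with parameter $\vt_u$. This proves the first claim.

By ${\cal A}_2$, $(h'^2+\ell^2)^{1/2}$ is comparable with $\ell\rho$. Hence
\[
|g|\le C(\ell\rho)^{-1},\qquad|g'|\le C(\ell\rho)^{-2},\qquad
|\dot h+h'g|\le C\rho^{-2}.
\]
On the range of $Y$ over $[t-\tau,t]$ any two values of $\rho$ differ by a
factor at most $\omega_t$. For $t>\tau/\rho(y_0)$ it follows that
\[
1+|\xi_t|\le\frac{C\omega_t}{\ell\rho_t},\qquad
|\xi_t-g(Y_t)|+\tau|\xi_t'|\le\frac{C\omega_t^3}{\ell\rho_t^2},\qquad
|\dot h(Y_t)+h'(Y_t)\xi_t|\le\frac{C\omega_t^4}{\rho_t}.
\]
For smaller $t$ the first and third bounds remain true, and
$\tau|\xi_t'|\le C\omega_t^3/\ell$. Now use $\theta/\eps=u/\sqrt\ell$ and
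$1/\psi=\tau\ell/\eps$ to get \eqref{point} for the linear parts. The remainders
are at most $C\theta^2(1+\xi_t^2)/\eps$, and $\theta/\ell^2=u\nu/\sqrt n$.

Since $\tau\le\ell$ and $\psi\sqrt\tau\le\ell$, the conditional moments of
$\omega_t$ given ${\cal F}_{t-\tau}$ are bounded. Also
$\int\rho^{-2}\1\{\rho\ge R\}\dd y\le C\ell/R$ for $R\ge1$. The interval
$[0,\tau]$ contributes at most $C/(n\rho(y_0))$ to \eqref{tail}, which is
bounded and tends to zero by ${\cal A}_3$. So Lemma \ref{L1} gives \eqref{tail}
and $\Ex\int(\alpha^2+\beta^2)\dd t\le Cu^2$.

As $|\theta\xi|\le C\ell$, the quantities $\omega_t,\rho_t$ change by bounded
factors if $Y$ is replaced by $Y+\theta\xi$. Thus the last bound also holds
under $\tilde\Pb$. This means $\Ex\tilde Z\ln\tilde Z\le C$, whence uniform
integrability. Finally, for $|u|\le1$,
\[
\Ex\big[Z_\eps(u)^{1/2}-1\big]^2\le2-2\Ex\tilde Z(u)^{1/2}
\le-\Ex\ln\tilde Z(u)\le Cu^2 .
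\]
The constant is uniform in $\vt_0\in\bar\Theta$, and \eqref{hell} follows.
\end{proof}

In local coordinates at a point with $q(e)=q$, $d(e)=d$, put
$\bar\xi_s=-\int_{s-1}^sdq\,z_r(1+q^2z_r^2)^{-1}\dd r$. For times $t>\tau$
Taylor's formula gives, uniformly on bounded sets of paths $z$,
\begin{equation}\label{loclim}
\sqrt\ell\,\alpha=u(d+qz_s\bar\xi_s)+\frac{\nu}{\sqrt n}\,\frac{qu^2}2\,
\bar\xi_s^2+o(1),\qquad\sqrt\ell\,\beta=-u\bar\xi_s'+o(1).
\end{equation}

The next lemma concerns any system of the form \eqref{local}, on a time interval
containing $[0,1]$, with $\nu\le1$ and $|\mu|,|\mu'|,|\lambda''|\le C_0$. The
initial state is independent of the noises. By a {\it copy} of $z$ we mean a
path $z^*$ such that, given the whole observation $x$, the paths $z,z^*$ are
independent and have the same law.

\begin{lemma}\label{L3}
{\rm(i)} Let $\sigma$ be an $x$-measurable time. Exchanging $z$ and $z^*$ from
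their first meeting after $\sigma$ onwards preserves the law of $(x,z,z^*)$.

{\rm(ii)} If $r/C_0\le|\lambda'|\le C_0r$ on an interval $Q$, then
\[
\Pb\big(z_0,z_0^*\in Q,\ z_s\ne z_s^*\ \text{for all}\ s\in[0,1]\big)
\le\eta(r)\,\Pb(z_0\in Q),
\]
where the function $\eta$ depends only on $C_0$, and $\eta(r)\to0$ as
$r\to\infty$.
\end{lemma}

\begin{proof}
(i) Take as reference measure the product of the Wiener measure for $x$ and two
unconditional laws of $z$. The exchange preserves it, by the strong Markov
property. The density of $(x,z,z^*)$ depends on the two paths only through
$\lambda(z_s)+\lambda(z^*_s)$ and $\lambda(z_s)^2+\lambda(z^*_s)^2$, which the
exchange leaves unchanged.

(ii) We may take $r$ integer and, by symmetry, consider the event $E$ that
$z_0,z^*_0\in Q$ and $D=z-z^*>0$ on $[0,1]$. Write $P=\Pb(z_0\in Q)$, and split
$[0,1]$ into equal intervals $I_1,\dots,I_r$. Let $E^i$ be the part of $E$ on
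which $z,z^*$ oscillate by at most $M$ on $[0,1]$, and their noises
$v,w,v^*,w^*$ oscillate by at most $M/\sqrt r$ on $I_i$. For each of the two
paths the noises after time $0$ are independent of its position at time $0$.
Hence $\Pb(E\setminus E^i)\le CP/M$.

Fix $M$ and let $r$ be large. The two paths share the observation, so on $E^i$
\[
\Big|\int_{I_i}[\lambda(z_s)-\lambda(z_s^*)]\,\dd s\Big|\le\frac{2M\nu}{\sqrt r}.
\]
The integrand has constant sign and modulus at least $rD_s/(2C_0)$. Therefore
$\min_{I_i}D\le4C_0M\nu/\sqrt r$. By Gronwall's lemma
$\max_{I_i}D\le C_M\nu/\sqrt r$.

Let $b_i$ be the tent function on $I_i$ of height $C_M\nu/\sqrt r$. Let $\Pb_i$
be the Girsanov transform of $\Pb$ with integrands
\[
\nu^{-1}[\lambda(z+b_i)-\lambda(z)]\quad\text{for }w,\qquad
\nu^{-1}[\mu(z+b_i)-\mu(z)-b_i']\quad\text{for }v .
\]
Its density depends only on $(x,z)$. Thus under $\Pb_i$ the triple
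$(x,z+b_i,z^*)$ has the original law of $(x,z,z^*)$. It follows that
$\Pb(E^i)\le\Pb_i(E_i)$, where $E_i$ is the following event: $z_0\in Q$, the
path $z$ oscillates by at most $M+1$ on $[0,1]$, $z>z^*$ on
$[0,1]\setminus I_i$, and $z\le z^*$ at the midpoint of $I_i$.

On $E_i$ the integrands are at most $C_M\sqrt r$, and they vanish outside $I_i$.
The Cauchy--Schwarz inequality gives $\Pb_i(E_i)^2\le C_MP\,\Pb(E_i)$. The
events $E_i$ are disjoint, so $\Pb(E_i)\le P/r$ for some $i$. Hence
$\Pb(E)\le(C/M+C_M/\sqrt r)P$, and $M$ is arbitrary.
\end{proof}

We shall use two elementary facts. Let $F$ be a functional of $(x,z)$, let $F^*$
be its value at the copy, and let $G=\Ex(F|{\cal G})$ with
$\sigma(x)\subset{\cal G}\subset\sigma(x,z)$. Then
\begin{equation}\label{copy}
\Ex\big[G-\Ex(F|x)\big]^2=\Ex\big[(F-F^*)G\big].
\end{equation}
The second fact follows from the Bayes formula.

{\bf(C)} {\it Suppose that laws $\Pb_\eps$ converge to $\Pb$ in variation and
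that $F_\eps\to F$ in probability, with bounded fourth moments. Then
$\Ex_\eps(F_\eps|{\cal G})\to\Ex(F|{\cal G})$ in probability for any fixed
${\cal G}$.}

We now turn to the case $\delta\ge1/5$, in which $\tau=\ell$ and
$\psi^2\le\ell$. Let $\sigma_k$ be the first time at which $Y$ hits $\bar e_k$.

\begin{lemma}\label{L4}
Let $\delta\ge1/5$.

{\rm(i)} Under ${\cal B}$ there are functions $c_\eps$ such that $c_\eps-c_1$
has Lipschitz constant $o(1)$ and the statistic
$\hat c=\min_{t\le T-\ell}\bar X_t$ satisfies, for all $p,r\ge1$ and all $\vt$,
\[
\Pb_\vt\big(|\hat c-c_\eps(\vt)|>r\varphi\big)\le C_p(r^{-p}+\eps^p).
\]
{\rm(ii)} There are $X$-measurable times $\hat\sigma_k$ with
$\hat\sigma_k-\sigma_k=O_p(\ell)$ under $\Pb_{\vt_0}$.
\end{lemma}

\begin{proof}
(i) Let $\bar h(\vt,y)$ be the mean of $h(\vt,\cdot)$ along the noiseless
trajectory of duration $\ell$ from $y$, and let $c_\eps=\min_y\bar h$. Then
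\[
\bar h(y)-c_\eps\ge c\,\dist(y,e_1)^2-C\ell^2 .
\]
So the minimizers are within $C\ell$ of $e_1$. Since $\bar h\to h$ in $C^1$,
the Lipschitz property follows.

Put $D_i=1+\dist(Y_{i\ell},e_1)/\ell$. Let $\Omega_i$ be $1$ plus $\ell^{-1/2}$
times the oscillation of $(V,W)$ on $[i\ell,(i+2)\ell]$; it is independent of
$D_i$. For $t\in[i\ell,(i+1)\ell]$, during $[t,t+\ell]$ the path stays within
$C\nu\ell\Omega_i$ of the noiseless trajectory from $Y_t$. In this region
$|h'|\le C\ell D_i\Omega_i$. Hence
\[
|\bar X_t-\bar h(Y_t)|\le C\varphi D_i\Omega_i^2 .
\]
As $\varphi\le\ell^2$, there is $C_1$ such that on this interval
\begin{equation}\label{dich}
\bar X_t-c_\eps\ge c\,\ell^2D_i^2\ \text{ if }D_i>C_1\Omega_i^2,\qquad
\bar X_t-c_\eps\ge-C\varphi\,\Omega_i^4\ \text{ otherwise.}
\end{equation}
From $Y_{i\ell}$ the path moves by at most $C\ell$ in time $\ell$ with
probability at least $1/2$. So Lemma \ref{L1} gives $\sum_i\Ex D_i^{-2}\le C$,
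and
\[
\sum_i\Ex\big[\Omega_i^p\,\1\{D_i\le C_1\Omega_i^2\}\big]
\le C_p\sum_i\Ex D_i^{-2}\le C_p .
\]
Thus the largest $\Omega_i$ in the second case of \eqref{dich} is $O_*(1)$, and
$\hat c\ge c_\eps-\varphi O_*(1)$. On the other hand, at the first time $t$ when
$Y$ hits a minimizer of $\bar h$ we have $\bar X_t\le c_\eps+\varphi O_*(1)$. By
${\cal B}_2$ and compactness, this time precedes $T-\ell$ outside an event of
probability $O(\eps^p)$.

(ii) Repeat the argument with $\bar e_k$ in place of $e_1$, on a short fixed
time interval around the moment when $y_t=\bar e_k$. If $q_k<0$, replace $X$ by
$-X$. With probability tending to one $Y$ stays near $\bar e_k$ on this interval
and crosses it. By \eqref{dich} the index $i$ at which the minimum is attained
has $D_i=O_p(1)$. By \eqref{back} and $a\ge a_*$, the time from the first to the
last visit of $[\bar e_k-M\ell,\bar e_k+M\ell]$ is $O_p(\ell)$ for each $M$. So
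$\hat\sigma_k=i\ell$ will do.
\end{proof}

\begin{lemma}\label{L5}
The limits $Z_{a,q}$ exist, and statements {\rm(i), (ii)} of Theorem \ref{T1}
hold for $\delta\ge1/5$.
\end{lemma}

\begin{proof}
{\it Localization.} The $k$th {\it outer window} starts at the first time $S_k$,
after the end of the previous one, at which $Y\ge\bar e_k-a_kN\ell$. It lasts
$2N\ell$. The $k$th {\it inner window} starts at the first time after $S_k$ at
which $Y\ge\bar e_k-a_kR\ell$. It lasts $2R\ell$. Let $F_k$ be the minimum of
$R$ and the exponential $\tilde Z(u)$ with its integrals restricted to the inner
window. We set $F_k=0$ unless the inner window, extended by $\ell$ to the left,
lies in the outer one, and the latter lies in $[0,T]$. Put $F=\prod_kF_k$.

By \eqref{back}, with probability $\approx1$ we have $\rho_t\ge cR$ for all
$t>\tau$ outside the inner windows. Each restricted exponential exceeds $R$ with
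probability at most $1/R$. So $\tilde Z(u)\approx F$ by \eqref{point} and
\eqref{tail}. Since $\Ex F\le1=\Ex\tilde Z(u)$ and $\tilde Z(u)$ is uniformly
integrable, this holds in $L^1$. Therefore $Z_\eps(u)\approx\Ex(F|X)$.

{\it Revealing the path outside the windows.} Let ${\cal G}$ be generated by
$X$, the times $S_k$, and the path $Y$ outside the open outer windows. Put
$G=\Ex(F|{\cal G})$. We claim that $G\approx\Ex(F|X)$.

Let $Y^*$ be a copy of $Y$. Let $\hat t_k$ be the multiple of $N\ell/100$
nearest to $\hat\sigma_k$. On the outer window the random fluctuations of $Y$
are $O_p(\ell\sqrt N)$. Together with Lemma \ref{L4}(ii), this shows that the
following holds for both paths, with probability tending to one as $\eps\to0$
and $N\to\infty$:
\[
|\hat t_k-S_k-N\ell|\le\frac{N\ell}{50},\qquad
|Y_t-\bar e_k-a_k(t-\hat t_k)|\le\frac{a_kN\ell}{20}\ \text{ on the outer window.}
\]
At the grid times $\hat t_k\pm N\ell/2$ both paths are then in
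$Q_\pm=\bar e_k\pm a_kN\ell\,[\frac14,\frac34]$.

Apply Lemma \ref{L3}(ii) with $r=N$ at every grid time, and sum the bounds. The
sum of $\Pb(Y_t\in Q_\pm)$ over the grid is bounded uniformly in $N$, by Lemma
\ref{L1}: after each such event, with probability at least $1/2$, the path
spends a whole grid step within $CN\ell$ of $\bar e_k$. We conclude that, with
probability tending to one, the paths meet within time $\ell$ after each of the
times $\hat t_k\pm N\ell/2$.

Perform the $2K$ exchanges of Lemma \ref{L3}(i) at these times. On the event
just described, they exchange only middle parts of the outer windows, and these
parts contain the extended inner windows of both paths. Stochastic integrals
over an interval are limits of Riemann sums and depend only on the paths there.
Hence $G$ is unchanged and $F$ becomes $F^*$. As $0\le F,G\le R^K$, the claim
follows from \eqref{copy}.

{\it The limit in one window.} Parametrize the $k$th outer window by
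$t=S_k+\ell(s+N)$, $|s|\le N$, and omit the index $k$. Let $\bar y$ be the
noiseless trajectory from $Y_{S_k}$. Put $B_s=(Y_t-\bar y_t)/(\nu\ell)$ and
$\dd\bar x_s=(\dd X_t-h(\bar y_t)\dd t)/(\eps\sqrt\ell)$. Then
$z_s=as+\nu B_s+o(1)$. Let $\nu_0=\lim\nu\in\{0,1\}$. By Taylor's formula and
Girsanov's theorem, the law of $(B,\bar x)$ converges in variation to that of
\[
\dd B_s=\dd v_s,\quad B_{-N}=0,\qquad
\dd\bar x_s=\Big(qasB_s+\frac{\nu_0q}2B_s^2\Big)\dd s+\dd w_s .
\]
By \eqref{loclim}, $F_k$ converges in probability as a functional of
$(B,\bar x)$. By the strong Markov property, with probability tending to one,
$G=\prod_k\Ex(F_k|\bar x,B_N)$, each factor being computed in its own window.
The windows are asymptotically independent. By (C), $G$ converges in law,
jointly for finitely many $u$, to a product of independent factors. The law of
the $k$th factor depends only on $a_k,q_k,d_k,\nu_0,N,R$.

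{\it The case $\delta=1/5$.} We have $Z_\eps\approx G$, and $Z_\eps$ does not
depend on $N,R$. Hence the finite-dimensional laws of $Z_\eps$ are Cauchy in the
Prokhorov metric, and their limit is also the limit of the above products as
$N,R\to\infty$. The bound \eqref{hell} gives tightness on compacts.

Apply this first to the parabolic model with $y_0=-a$ and $T=2$. It has one
window, and in local coordinates it is exactly \eqref{crit} with $t=1/\ell$ and
$du$ in place of $u$. Thus $Z_{a,q}$ exists, and a single factor converges to
$Z_{a,q}(du)$. The product formula for the general model follows.

{\it The case $\delta>1/5$.} Now $z_s=as$ in the limit, so $\bar\xi$ is
deterministic. Before truncation, the limit of $F_k$ is
$\exp\{uA-u^2\Ex A^2/2\}$, where
\[
A=\int_{-R}^R\big[(d+qas\bar\xi_s)\,\dd w_s-\bar\xi_s'\,\dd v_s\big].
\]
The variance of $A$ is bounded in $R$, so the truncation is negligible. The
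Wiener integrals orthogonal to $(\bar x,B_N)$ are exactly
$\int(qas\eta_s\dd w_s-\eta_s'\dd v_s)$ with $\eta(\pm N)=0$. Conditioning
replaces $A$ by its projection on their orthogonal complement. As $N\to\infty$
and $R\to\infty$, the variance of this projection tends to
\[
\inf_\xi\int_{\mathbb R}\big[(d+qas\xi)^2+\xi'^2\big]\dd s
=\frac{d^2}{\sqrt{|qa|}}\,\inf_\xi\int_{\mathbb R}
\big[(1+s\xi)^2+\xi'^2\big]\dd s .
\]
Here we used that compactly supported $\eta$ are dense for the norm
$(\int s^2\eta^2+\eta'^2)^{1/2}$.

To compute the infimum, let $f$ be the decaying solution of $f''=r^2f$ on
$[0,\infty)$ with $f(0)=1$. It is proportional to $\sqrt r\,K_{1/4}(r^2/2)$, and
the expansion of this Bessel function gives $f'(0)=-2\Gamma(3/4)/\Gamma(1/4)$.
Put $\xi(s)=-\int_0^\infty f(r)\sin(rs)\,\dd r$. Integration by parts gives
\[
1+s\xi=-\int_0^\infty f'(r)\cos(rs)\,\dd r,\qquad\xi''=s(1+s\xi).
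\]
The second identity is the Euler equation, so $\xi$ is the minimizer. By
Plancherel's theorem the minimum is
$\pi\int_0^\infty(f'^2+r^2f^2)\dd r=-\pi f'(0)=\kappa_0$. (The same equation and
constant occur in the theory of tearing modes \cite{FKR}.)

Thus $Z_\eps(u)\Rightarrow\exp\{u\zeta\sqrt{\rm I}-u^2{\rm I}/2\}$ jointly in
$u$. This is statement (i) with ${\rm I}_\eps={\rm I}$ and
$\Delta_\eps=\ln Z_\eps(1)+{\rm I}/2$.
\end{proof}

Consider next $\delta<1/5$. The path now spends a time of order $n\tau\gg\tau$
within distance $\ell$ of a critical point. In local coordinates at $e_j$ we
have $x_1=(\bar X_t-c_j)/\ell^2$. We write $\Pb_z,\Ex_z$ for the start at
$z_0=z$, and integrals in $z$ run over one period $|z|\le\pi/\ell$. Put
\[
U_j=\frac1\ell\int_0^{T-\tau}\1\{|\bar X_t-c_j(\vt_0)|\le\ell^2\}\,\dd t .
\]

\begin{lemma}\label{L6}
Let $\delta<1/5$.

{\rm(i)} For each $M$, in local coordinates at $e_j$,
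\[
\lim_{r\to\infty}\limsup_{\eps\to0}\int_{|z|>r}\Pb_z(|x_1|\le M)\,
(|z|\wedge n)^{1/2}\dd z=0 .
\]
{\rm(ii)} For suitable constants $C_j>0$, the statistics
$\hat\Lambda_j=U_j/C_j$ satisfy $\hat\Lambda_j-\Lambda(e_j)\to0$ in probability.

{\rm(iii)} If ${\cal B}_1$ holds, then
$U_1\le C\Lambda(e_1(\vt))+n^{-1/3}O_*(1)$ under every $\Pb_\vt$.

{\rm(iv)} There are positive $C^1$ functions $M_1,M_2$ such that under every
$\Pb_\vt$
\[
\frac1\ell\int_0^{T-\tau}e^{-k(\bar X_t-c_1(\vt))/\ell^2}\dd t
=M_k(\vt)\Lambda(e_1(\vt))+n^{-1/2}O_*(1),\qquad k=1,2 .
\]
\end{lemma}

\begin{proof}
Let $f_t\ge0$ be a function of $\bar X_t$ such that $\Ex_zf_0^k$ and
$\int\Ex_zf_0^k\dd z$ are bounded for each $k\ge1$. Put $m(z)=\Ex_zf_0$ and
$U(f)=\ell^{-1}\int_0^{T-\tau}f_t\dd t$. We first show that
\begin{equation}\label{window}
U(f)=\int m(z)\Lambda(e+\ell z)\,\dd z+n^{-1/2}O_*(1).
\end{equation}
The first term equals $\ell^{-1}\int_0^{T-\tau}\Ex(f_t|{\cal F}_t)\dd t+O(1/n)$.
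Integrate $f_t-\Ex(f_t|{\cal F}_t)$ over consecutive intervals of length $\tau$.
The even and the odd terms are martingale differences. By Burkholder's
inequality the error in \eqref{window} has $L^p$ norm at most
$Cn^{-1/2}(1+\|U(f^2)\|_{p/2})^{1/2}$. The powers of $f$ satisfy the same
assumptions, and $\|U(f^k)\|_1\le C$ by Lemma \ref{L1}. Induction over
$p=2,4,8,\dots$ proves \eqref{window}.

Next we bound the effect of regular points. For any level $c_*$ and any $r\ge1$,
\begin{equation}\label{flow}
\int_{\rho(e+\ell z)\ge r}\Pb_z\big(|\bar X_0-c_*|\le M\ell^2\big)\,\dd z
\le\frac{C_M}r .
\end{equation}
Indeed, fix the noises, let $\Omega=1+\sup_{s\le1}|v_s|$, and vary the starting
point $y=e+\ell z$. On $[0,\tau]$ we have $|Y_t-y|\le C\ell\Omega$ and
$\partial Y_t/\partial y=1+O(\tau)$. So the derivative of $\bar X_0/\ell^2$ in
$z$ is $h'(y)/\ell+O(\Omega)$. The set $\{\rho\ge\max(r,C\Omega)\}$ consists of
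at most $J$ arcs, on each of which this derivative has constant sign and modulus
at least $cr$. Hence the measure of the set of $z$ in question is at most
$CM/r+C\Omega\1\{C\Omega>r\}$. Taking expectations gives \eqref{flow}.

(i) For $y$ in a small fixed neighbourhood of $e_j$ we have
$|\lambda(z)|\ge cz^2$, so the probability is at most $C_p(1+|z|)^{-p}$ for all
$p$. Near the other critical points it is $O(\ell^p)$, because their values
differ from $c_j$. By \eqref{flow} with $r=c/\ell$, the rest of the circle
contributes $O(\ell\sqrt n)=o(1)$.

(ii) Use \eqref{window}, \eqref{occ2} and (i). The constant $C_j$ is
$\int\Pb(|\frac q2\int_0^1(z+v_s)^2\dd s+w_1|\le1)\,\dd z$ with $q=q(e_j)$.

(iii) By \eqref{flow} we can use \eqref{window} under $\Pb_\vt$. Take
$r=n^{1/3}$. The region $\rho\ge r$ contributes $r^{-1}O_*(1)$. Within distance
$r\ell$ of $e_j(\vt)$, $j>1$, we have $m=O(\ell^p)$ by ${\cal B}_1$. Since
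$\int m\,\dd z\le C$, \eqref{occ2} bounds the remaining part by
$C\Lambda(e_1(\vt))+(r/n)^{1/2}O_*(1)$.

(iv) Take $f=e^{-kx_1}$ at $e_1(\vt)$, and let $q=h''(\vt,e_1(\vt))$. As
$h-c_1\ge c\,\dist(\cdot,e_1)^2$, the moments of $f$ decay faster than any power
of $z$. Further, $z_s=z+v_s+O(1/n)$ and $\lambda(z)=qz^2/2+O(|z|^3/n)$. Hence
$\int m\,\dd z=M_k+O(1/n)$, where by the Cameron--Martin formula
\[
M_k=e^{k^2/2}\int_{\mathbb R}\Ex\,e^{-\frac{kq}2\int_0^1(z+v_s)^2\dd s}\dd z
=e^{k^2/2}\Big(\frac{2\pi}{\sqrt{kq}\,\sinh\sqrt{kq}}\Big)^{1/2}.
\]
It remains to apply \eqref{window} and \eqref{occ2}.
\end{proof}

The limit of \eqref{local} for $\delta<1/5$ is the quadratic sensor
\begin{equation}\label{quad}
\dd z_s=\dd v_s,\qquad\dd x_s=\frac q2z_s^2\,\dd s+\dd w_s,\qquad0\le s\le N .
\end{equation}
In this model put $\1_s=\1\{\sup_{[s-1,s]}|z|\le R\}$ and
\begin{equation}\label{F}
F=\1\{|z_0|\le R\sqrt N\}\int_2^{N-1}\1_s
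\big[(d+qz_s\bar\xi_s)\,\dd w_s-\bar\xi_s'\,\dd v_s\big],\qquad
G=\Ex(F|x,z_0,z_N).
\end{equation}
Define $\|\Phi\|_N^2=N^{-1}\int_{\mathbb R}\Ex_z\Phi^2\,\dd z$. The estimates
that led to \eqref{point} show that $\|G\|_N\le\|F\|_N\le C$ uniformly in $N$
and $R$. Let $\chi=\1\{|x_1|\le2|q|R^2N\}$. The next lemma says that $G$ is
almost a function of the observation alone.

\begin{lemma}\label{L7}
Fix $R$. In the model \eqref{quad} there are bounded functionals $H=H_N(x)$,
with $H=\chi H$, such that for $m(z)=\Ex_zH$, as $N\to\infty$,
\[
\int m\,\dd z=0,\qquad\|G-H\|_N\to0,\qquad
\frac1N\int|m(z)|\,|z|^{1/2}\dd z\to0 .
\]
\end{lemma}

\begin{proof}
Let $z_0$ be uniform on $|z|\le3R\sqrt N$, and put $H_0=\Ex(F|x)$. We first show
that
\begin{equation}\label{forget}
\Ex(G-H_0)^2=\Ex[(F-F^*)G]=o(\sqrt N).
\end{equation}
The time spent in $[-R,R]$ has second moment $O(N)$, so $\Ex F^4\le CN$. Thus
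events of probability $o(1)$ may be discarded in \eqref{forget}.

For every $s$, the integral $\frac q2\int_s^{s+1}(z^2-z^{*2})$ is an increment
of $w^*-w$. The oscillations of the four noises on unit intervals are uniformly
$O_p(\sqrt{\ln N})$. Therefore
\begin{equation}\label{mod}
\sup_{s\le N}\big||z_s|-|z_s^*|\big|=o_p(\sqrt N).
\end{equation}
Since $z_0$ is uniform,
$\Pb(0<\min_{[1,N-1]}|z|\le\eta\sqrt N)\le C\eta$. Let $D_0$ be the event that
both paths have a zero in $[1,N-1]$. If $F\ne0$ or $F^*\ne0$, then one of the
paths enters $[-R,R]$ during $[1,N-1]$. By \eqref{mod} and the last bound, $D_0$
then occurs, up to probability $o(1)$. So we may restrict \eqref{forget} to
$D_0$.

The observation does not determine the sign of the path. Consider two maps of
the copy: the change of sign $z^*\mapsto-z^*$, and the reflection of $z^*$ after
its first zero in $[1,N-1]$. They generate a group of order four, which
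preserves $D_0$ and the law of $(x,z,z^*)$. As $\bar\xi$ is odd in the path, the
first map leaves $F^*$ unchanged. The second affects only one unit of time in
\eqref{F}, and so changes $F^*$ by $O(1)$ in $L^2$. Almost every orbit in $D_0$
has exactly one point in
$D_1=D_0\cap\{z_0z_0^*>0,\ z_Nz_N^*>0\}$. Hence
\[
\Ex[(F-F^*)G;D_0]=4\,\Ex[(F-F^*)G;D_1]+O(N^{1/4}).
\]

Let $D_2\subset D_1$ be the event that, in addition, the paths meet both in
$[0,1]$ and in $[N-1,N]$, and the first indicator in \eqref{F} is the same for
both. Then $\Pb(D_1\setminus D_2)\to0$. This follows from \eqref{mod} and from
Lemma \ref{L3}(ii), applied at times $0$ and $N-1$ with $r=\sqrt N$ and
$Q=\pm\sqrt N[1/M,M]$ for large $M$. Exchange the paths between their first
meeting and their first meeting after $N-1$. This preserves the law, the event
$D_2$ and, on $D_2$, the value of $G$, while it interchanges $F$ and $F^*$. So
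$\Ex[(F-F^*)G;D_2]=0$, and \eqref{forget} is proved.

Let $H_1$ be $\chi H_0$ truncated at the levels $\pm N$. We have
$\Pb_z(\chi=0)\le Ce^{-cN}$ for $|z|\le R\sqrt N$, and
$\Pb_z(\chi=1)\le Ce^{-cz^2}$ for $|z|\ge3R\sqrt N$. With \eqref{forget} and
$\Ex H_0^4\le CN$ this gives $\|G-H_1\|_N\to0$. Since $\Ex_zG=0$, the
Cauchy--Schwarz inequality gives $\int|\Ex_zH_1|\dd z=o(N^{3/4})$. On the other
hand, $\int\Ex_z\chi\,\dd z$ is of exact order $\sqrt N$. So $H=H_1-\gamma\chi$
has $\int m\,\dd z=0$ for some $\gamma=o(N^{1/4})$. Then
$\|\gamma\chi\|_N\to0$ and $\int|m|\dd z=o(N^{3/4})$. The last assertion follows
because $m$ is exponentially small for $|z|>3R\sqrt N$.
\end{proof}

\begin{lemma}\label{L8}
The limit $\kappa$ exists and is finite, and Theorem \ref{T1}{\rm(i)} holds for
$\delta<1/5$. The convergence is joint with that of the variables
$\Lambda_j=\Lambda(e_j)$.
\end{lemma}

\begin{proof}
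Let $\tilde\Delta$ be the stochastic integral whose integrands are the
$u$-derivatives of $\alpha,\beta$ at $u=0$, and put
$\Delta_\eps=\Ex(\tilde\Delta|X)$. By Lemma \ref{L2}, $\Ex\tilde\Delta^2\le C$
and
\begin{equation}\label{full}
\ln\tilde Z(u)=u\tilde\Delta-\frac{u^2}2\langle\tilde\Delta\rangle+o_p(1).
\end{equation}

{\it Step 1: blocks.} Let $\varsigma$ be uniform on $[0,1]$ and independent of
everything else; we include it in ${\cal F}_0$. Put $t_i=(i+\varsigma)N\tau$. The
{\it blocks} are the intervals $[t_i,t_{i+1}]\subset[0,T]$. For a functional
$\Phi$ of a block, written in local coordinates at $e_j$, let $\Phi^{(i)}$ be
its value on the $i$th block, and put $S(\Phi)=n^{-1/2}\sum_i\Phi^{(i)}$.
Averaging over $\varsigma$ and using Lemma \ref{L1}, we get
\begin{equation}\label{green}
\Ex\,\frac1n\sum_i|\Phi^{(i)}|\le\frac CN\int\Ex_z|\Phi|\,\dd z .
\end{equation}

Suppose that $\int\Ex_z\Phi^2\dd z$ is bounded and that $\Ex_z\Phi\to m(z)$ in
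$L^1(\dd z)$ as $\eps\to0$. We claim that
\begin{equation}\label{lln}
\frac1n\sum_i\Phi^{(i)}-\frac{\Lambda_j}N\int m\,\dd z\longrightarrow0
\quad\text{in }L^1 .
\end{equation}
Indeed, by \eqref{green} we can replace $\Phi$ first by its conditional mean and
then by $m(z_0)$. So \eqref{lln} is a property of $m$, and by \eqref{green} the
set of $m$ that have it is closed in $L^1$. For $\Phi=\int_0^Nf(z_s)\dd s$ with
$f$ continuous and compactly supported, \eqref{lln} follows from \eqref{occ2}.
The corresponding $m$ is the convolution of $f$ with the kernel whose Fourier
transform is $\int_0^Ne^{-sr^2/2}\dd s>0$. Such convolutions are dense in $L^1$
by Wiener's Tauberian theorem. This proves \eqref{lln}.

{\it Step 2: the complete score.} Let $F_j$ be the functional \eqref{F} at
$e_j$, computed from the actual local coordinates and noises of a block. Call a
block {\it active} if $|z_0|\le R\sqrt N$ for some $j$. Put
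$S_F=\sum_jS(F_j)$. Then $\tilde\Delta\approx S_F$ in $L^2$.

To see this, compare the integrands. Where both are present they agree up to
$o(1)$, by \eqref{loclim}. The times at which $\1_s=0$ at every critical point
contribute $O(1/R)$ to the squared norm, by \eqref{tail}. The three omitted
units in each block contribute $O(1/N)$, by averaging over $\varsigma$. The two
ends of $[0,T]$ contribute $O(N/n)$. Finally, the times with $\1_s=1$ in
inactive blocks contribute, by \eqref{green}, at most
\[
CR^2\sup_{s\le N}\int_{|z|>R\sqrt N}\Pb(|z+v_s|\le R+1)\,\dd z
\le CR^3e^{-cR^2}.
\]

{\it Step 3: revealing the end points.} Let
${\cal G}=\sigma(X,\varsigma,Y_{t_0},Y_{t_1},\dots)$. Given ${\cal G}$, the
pieces of $Y$ on different blocks are independent. Thus
$S_G=\Ex(S_F|{\cal G})=\sum_jS(G_j)$, where $G_j=\Ex(F_j|x,z_0,z_N)$ is
computed within a block. By Girsanov's theorem, for fixed $z_0$ the law of a
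block converges in variation to that of \eqref{quad}. By (C), $G_j$ converges to
the functional $G$ of \eqref{F}. Let $f_j=\|F\|_N^2$ and $g_j=\|G\|_N^2$ for
$q=q(e_j)$, $d=d(e_j)$. By \eqref{lln},
\[
\langle S_F\rangle=\sum_jf_j\Lambda_j+o_p(1),\qquad
{\rm Var}(S_F|{\cal G})=\sum_j(f_j-g_j)\Lambda_j+o_p(1).
\]
Here $\Lambda_j$ can be replaced by the statistic $\hat\Lambda_j$.

The sum of the fourth moments of the terms of $S_F-S_G$ is $O(1/n)$. By
Lyapunov's theorem, its conditional law given ${\cal G}$ is asymptotically
centred normal with the above variance. Insert this in \eqref{full}, truncate
the exponential, and remove the truncation by the uniform integrability of
$\tilde Z(u)$. Since $f_j\le C$ and $\Ex S_G^2\le C$, we obtain
\begin{equation}\label{pinned}
\Ex(\tilde Z(u)|{\cal G})\approx
\exp\Big\{uS_G-\frac{u^2}2\sum_jg_j\hat\Lambda_j\Big\}.
\end{equation}

{\it Step 4: the end points are not needed.} Take $H$ from Lemma \ref{L7} for
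$e_j$. By Lemma \ref{L6}(i), the integrals of $\Ex_zH$ and $\Ex_z\chi$ over a
period converge to the corresponding integrals for \eqref{quad}. So there are
$\gamma_\eps\to0$ such that $H_j=H-\gamma_\eps\chi$ and $m_j(z)=\Ex_zH_j$
satisfy $\int m_j\,\dd z=0$ exactly, in the actual model. Write
\[
S(G_j)=S(H_j)+S(G_j-H_j+m_j(z_0))-S(m_j(z_0)).
\]
We estimate the scalar product of each term with $\tilde\Delta-\Delta_\eps$.

The first term is a function of $(X,\varsigma)$, so it gives zero. The second is
a sum of martingale differences. By \eqref{green} and Lemma \ref{L6}(i), its
$L^2$ norm is at most $C\|G-H\|_N+o(1)$. In the third term we may average over
$\varsigma$, since $\tilde\Delta-\Delta_\eps$ does not depend on $\varsigma$.
The average is
\[
\frac{\sqrt n}N\int m_j(z)\big[\Lambda(e_j+\ell z)-\Lambda(e_j)\big]\dd z+o(1).
\]
By \eqref{occ2} and Lemma \ref{L6}(i), its norm is at most
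$CN^{-1}\int|m||z|^{1/2}\dd z+o(1)$.

Lemma \ref{L7} now gives $\Ex[(\tilde\Delta-\Delta_\eps)S_G]\approx0$. Moreover
$S_G\approx\Ex(\tilde\Delta|{\cal G})$ in $L^2$, and
\[
\Ex\big[\Ex(\tilde\Delta|{\cal G})-\Delta_\eps\big]^2
=\Ex\big[(\tilde\Delta-\Delta_\eps)\,\Ex(\tilde\Delta|{\cal G})\big].
\]
Therefore $S_G\approx\Delta_\eps$ in $L^2$. So the left side of \eqref{pinned},
which is uniformly integrable, is close to an $X$-measurable variable.
Conditioning on $X$ yields
\begin{equation}\label{almost}
Z_\eps(u)\approx\exp\Big\{u\Delta_\eps-\frac{u^2}2\sum_jg_j\hat\Lambda_j\Big\},
\qquad\Ex\Delta_\eps^2\approx\sum_jg_j\,\Ex\Lambda_j .
\end{equation}

{\it Step 5: the constant.} The number $g_j$ depends only on $q,d,N,R$. Apply
\eqref{almost} to the parabolic model with these $q,d$ and with $a=0$, $\psi=1$,
$y_0=0$, $T=1$. There $\Ex\Lambda(0)=\sqrt{2/\pi}$. Since $\Ex\Delta_\eps^2$
does not depend on $N,R$, it has a finite limit as $\eps\to0$, and
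$g_j\sqrt{2/\pi}$ tends to the same limit.

For fixed $\eps$, the variable $\Delta_\eps$ is the $L^1$ derivative of $Z_\eps$
at $u=0$. Computing this derivative without displacing the path gives
$\Delta_\eps=d\,\ell^{-1/2}\Ex(W_1|X)$. By Brownian scaling,
\[
\Ex\Delta_\eps^2=d^2|q|^{-1/3}\,{\cal J}(t)/\sqrt t,\qquad t=(|q|/\eps)^{2/3}.
\]
So the limit $\kappa$ in \eqref{kappa} exists, and
$g_j\approx\kappa d^2|q|^{-1/3}$. In the general model, \eqref{almost} becomes
the required expansion with
${\rm I}_\eps=\kappa\sum_jd(e_j)^2|q(e_j)|^{-1/3}\hat\Lambda_j$.

{\it Step 6: the limit law.} Fix $N,R$ and put ${\cal M}_t=\Ex(S_G|{\cal F}_t)$.
This continuous martingale is constant outside the active blocks, whose total
length has mean $O(\ell)$. By \eqref{lln},
$\langle{\cal M}\rangle_T=\sum_jg_j\Lambda_j+o_p(1)$.

Let $k_j$ be a smooth probability density supported within $\eta\psi^2$ of
$e_j$, with $\int|k_j'|\le C/(\eta\psi^2)$. Put
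$\Lambda_j^\eta=\int_0^Tk_j(Y_t)\dd t$. By \eqref{occ},
$\|\Lambda^\eta_j-\Lambda_j\|_2\le C\sqrt\eta$. Let $\Phi$ be a smooth function
on $\mathbb R^J$ with compact support. The Malliavin derivative of $Y_t$ is
bounded by $C\psi$. Hence the Clark--Ocone formula and Lemma \ref{L1} give
\[
\Phi(\Lambda^\eta)=\Ex\Phi(\Lambda^\eta)+\int_0^T\gamma_t\,\dd V_t,\qquad
|\gamma_t|\le\frac C{\eta\psi}.
\]
The covariation of this martingale with ${\cal M}$ has mean total variation
$O(\sqrt\ell/\psi)=O(n^{-1/2})$.

Stop ${\cal M}$ when its bracket reaches a constant larger than
$\sum_jg_j\lambda_j$ for all $\lambda$ in the support of $\Phi$. Then
$\exp\{is{\cal M}+s^2\langle{\cal M}\rangle/2\}$ is a bounded martingale, and by
It\^o's formula
\[
\Ex\big[e^{is{\cal M}_T+s^2\langle{\cal M}\rangle_T/2}\Phi(\Lambda^\eta)\big]
-\Ex\Phi(\Lambda^\eta)\longrightarrow0 .
\]
Let $\eta\to0$, and replace $\Phi(\lambda)$ by
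$\Phi(\lambda)\exp\{-s^2\sum_jg_j\lambda_j/2\}$. We get
\[
\Ex\Big[\Big(e^{isS_G}-e^{-s^2\sum_jg_j\Lambda_j/2}\Big)
\Phi(\Lambda_1,\dots,\Lambda_J)\Big]\longrightarrow0 .
\]
Since $S_G\approx\Delta_\eps$, Step 5 and Lemma \ref{L1} complete the proof.
\end{proof}

It remains to control large $u$. Let $\Omega_0=\{\Lambda(e_1)>0\}$ if
$\delta=0$, and let $\Omega_0$ be the whole space otherwise.

\begin{lemma}\label{L9}
Under ${\cal A}$ and ${\cal B}$ there are $X$-measurable events
$A=A_{\eps,\eta}$ such that, for all $p$, all small $\eps$ and all admissible
$u$,
\[
\Pb_{\vt_u}(A)\le\frac{C_{p,\eta}}{(1+|u|)^p},\qquad\text{and}\qquad
\lim_{\eta\to0}\limsup_{\eps\to0}\Pb_{\vt_0}(\Omega_0\setminus A)=0 .
\]
\end{lemma}

\begin{proof}
Note that $|u|\le C/\varphi$ is bounded by a negative power of $\eps$. For
$\delta\ge1/5$ take $A=\{|\hat c-c_\eps(\vt_0)|\le\varphi/\eta\}$. By
${\cal B}_1$ we have $|c_\eps(\vt_u)-c_\eps(\vt_0)|\ge c\varphi|u|$, and both
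claims follow from Lemma \ref{L4}(i).

For $\delta<1/5$ put
\begin{equation}\label{soft}
\hat c=\ell^2\ln\frac{\int_0^{T-\tau}e^{-\bar X_t/\ell^2}\dd t}
{\int_0^{T-\tau}e^{-2\bar X_t/\ell^2}\dd t},\qquad
c_\eps=c_1+\ell^2\ln\frac{M_1}{M_2},
\end{equation}
and take $A=\{U_1\ge\eta,\ |\hat c-c_\eps(\vt_0)|\le\varphi/\eta\}$. Work under
$\Pb_\vt$ and discard events of probability $O(\eps^p)$. By Lemma \ref{L6}(iii),
$U_1\ge\eta$ implies $\Lambda(e_1(\vt))\ge c\eta$. Since
$\varphi=\ell^2/\sqrt n$, Lemma \ref{L6}(iv) then gives
$|\hat c-c_\eps(\vt)|\le C_\eta\varphi\,O_*(1)$. The first claim follows as
before. The second follows from Lemma \ref{L6}(ii) and (iv), because the limit
law of $\Lambda(e_1)$ on $\Omega_0$ has no atom at zero.
\end{proof}

We can now finish. If $\kappa$ were zero, then $Z_\eps(u)\to1$ for $\delta=0$,
and so $\Pb_{\vt_u}(A)-\Pb_{\vt_0}(A)\to0$ for every $u$. This contradicts Lemma
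\ref{L9} for $h=\vt\cos y$, $\Theta=(1,2)$. Hence $\kappa>0$, and Theorem
\ref{T1} follows from Lemmas \ref{L5} and \ref{L8}.

By \eqref{hell}, the process $Z_\eps^{1/2}$ has an absolutely continuous version
with $\Ex(\partial_uZ_\eps^{1/2})^2\le C$. In particular $Z_\eps$ is tight in
$C[-M,M]$. On a unit interval $Q$,
\[
\sup_QZ_\eps\le\int_Q\big(Z_\eps+2Z_\eps^{1/2}|\partial_uZ_\eps^{1/2}|\big)\dd u .
\]
Since $\Ex[Z_\eps(u)\1_A]=\Pb_{\vt_u}(A)$, Lemma \ref{L9} and the
Cauchy--Schwarz inequality give
\[
\Ex\Big[\1_A\sup_{|u|>M}Z_\eps(u)\Big]
+\Ex\Big[\1_A\int_{|u|>M}(1+|u|)Z_\eps(u)\,\dd u\Big]\le\frac{C_\eta}M .
\]
As $Z_\eps(0)=1$, the normalized MLE is tight on $\Omega_0$. Likewise, large $u$
are negligible in
\[
\frac{\tilde\vt_\eps-\vt_0}\varphi=
\frac{\int u\,p(\vt_u)Z_\eps(u)\,\dd u}{\int p(\vt_u)Z_\eps(u)\,\dd u}.
\]

For $\delta=1/5$ this and Theorem \ref{T1}(ii) prove the first two assertions of
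Theorem \ref{T2}(iii). The third holds because, by \eqref{hell}, the values
$\vt_0$ and $\vt_u$ cannot be distinguished with vanishing error when $u$ is
small and fixed.

For $\delta\ne1/5$ the expansion of Theorem \ref{T1}(i) holds uniformly on
compacts, by tightness, and ${\rm I}>0$ on $\Omega_0$. So on $\Omega_0$ both
normalized estimators equal $\Delta_\eps/{\rm I}_\eps+o_p(1)$, which gives
\eqref{limlaw}. If $\delta>0$ and $u_\eps\to u$, then by Le Cam's third lemma
$\Delta_\eps/{\rm I}_\eps-u_\eps\Rightarrow\zeta/\sqrt{\rm I}$ under
$\Pb_{\vt_{u_\eps}}$. Therefore both estimators attain the bound \eqref{lam}.
\end{proof}

\section{Discussions}

Let us return to the sinusoid with phase noise,
\[
\dd X_t=\vt\cos(y_0+at+\psi V_t)\,\dd t+\eps\,\dd W_t,\qquad
a>0,\quad\bar\Theta\subset(0,\infty).
\]
Suppose that $(y_0,y_0+aT)$ contains $K\ge2$ multiples of $\pi$, and that its
end points are not such multiples. Conditions ${\cal A}$ and ${\cal B}$ hold,
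with $d_k^2=1$ and $|q_k|=\vt_0$. Theorem \ref{T2} gives
\begin{align*}
\frac{\hat\vt_\eps-\vt_0}{\eps^{3/4}\psi^{1/4}}&\Longrightarrow
{\cal N}\Big(0,\frac{\Gamma(1/4)\sqrt{a\vt_0}}{2\pi\Gamma(3/4)K}\Big),
&&\tfrac15<\delta<1,\\
\frac{\hat\vt_\eps-\vt_0}{\eps^{5/6}\psi^{-1/6}}&\Longrightarrow
\Big(\frac{a\vt_0^{1/3}}{\kappa K}\Big)^{1/2}{\rm t}_{2K},
&&0<\delta<\tfrac15,
\end{align*}
where ${\rm t}_{2K}$ has Student's law with $2K$ degrees of freedom. Each peak
or trough adds two degrees of freedom. In the second range, an oscillator with a
less stable phase has its amplitude measured more accurately.

\bigskip

Here is an informal explanation of the rates. Where $h'\ne0$, a change of $\vt$
is absorbed by a displacement of the hidden state. This is impossible within
distance $\ell$ of a critical point. There the observer sees the critical value
as a constant signal in white noise, for a total time of order $\ell$. The
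resulting error is $\eps/\sqrt\ell$.

The width $\ell$ is found by equating the response time $\eps/(\psi\ell)$ of the
filter with the time needed to cross the zone. If the drift carries the state
across, this time is $\ell$, and more noise narrows the zone. If the noise
carries it across, the time is $\ell^2/\psi^2$, and more noise widens the zone.
The change occurs at $\ell=\psi^2$, that is, at $\eps=\psi^5$.

For a sensor that behaves like $y^m$, the same heuristic balance gives
$\eps=\psi^{2m+1}$. For $m=1$ this is the threshold $\delta=1/3$ of \cite{K20}.
The integral \eqref{Kinfo} also foreshadows the new rate. At a fixed value of
the signal, the gain $S=h'$ satisfies $S^2\sim2q(h-c_j(\vt))$, so
$\dot S^2/|S|$ is of order $|S|^{-3}$ and the integral diverges. Cutting it off
at $|S|=\ell$ gives the total information $\psi/(\eps\ell^2)$, which equals
$\varphi^{-2}$ for $\delta\le1/5$.

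\bigskip

The MLE and BE require the nonlinear filter for every $\vt$. The proof also
provides estimators with the optimal rate that need no filter. One solves
$c_\eps(\vt)=\hat c$, where $\hat c$ is the minimum of the moving average for
$\delta\ge1/5$ and the statistic \eqref{soft} for $\delta<1/5$. By the proof of
Lemma \ref{L9}, the error is $O_p(\varphi)$ on $\Omega_0$.

\bigskip

{\sl Remark.} Some questions remain open. We have no closed form for $\kappa$.
At $\delta=1/5$ we have not proved that $Z$ has a unique maximizer, which is why
Theorem \ref{T2}(iii) gives only the rate of the MLE. Degenerate critical
points, and the folds of multidimensional sensors, are not treated here.

\end{document}
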